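\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\title{Binding Constraints and the Optimal Age of Information in Wireless Networks with Memoryless Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a single-hop wireless network in which $M$ links carry status updates under general interference constraints. Time is continuous, and an active link delivers a fresh packet after an exponential time. The standard lower bound $L_B$ on the weighted sum Age of Information (AoI) treats deliveries as perfectly periodic, and is known to be tight within a factor of two. We ask how much irregularity is unavoidable.

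The answer is governed by the number of constraints rather than the number of links. If the constraints have rank $m$, then under a Max-Weight policy with age offsets, started in steady state, the squared coefficients of variation of the inter-delivery times \emph{sum} to at most $2m$. If $d$ independent constraints bind and the throughputs are comparable, this sum is $\Omega(d)$ under every policy in steady state. For fully loaded networks ($d=m$) with comparable weights and throughputs and a price margin bounded away from zero, the optimal AoI and the AoI of Max-Weight are both $L_B(1+\Theta(d/M))$. If the network is also symmetric, has evenly spread noise and has $d=o(M/\log M)$, the constant is exactly one. For example, the optimal average age in an $n\times n$ switch with unit rates is $n/2+1+o(1)$. In slotted time, we prove the order lower bound under general interference, for success probabilities bounded away from one, and the order upper bound for a single transmitter.
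\end{abstract}

\section{INTRODUCTION}
\IEEEPARstart{T}{he} Age of Information (AoI) of a receiver is the time since its newest packet was generated \cite{kaul}. When packets are generated on demand, the average age of a link depends on two numbers. If $\lambda$ is its throughput and $v$ is the coefficient of variation of its inter-delivery times, the average age is $(1+v^2)/(2\lambda)$. A scheduler must therefore deliver packets both often and regularly.

The first requirement is described by the capacity region. The second is much less understood. Kadota, Sinha, Uysal-Biyikoglu, Singh and Modiano \cite{kadota} obtained a lower bound $L_B$ for broadcast networks by setting $v=0$ for every client. They also showed that a randomized policy, for which $v\le1$, is within a factor of two when frames have one slot. Their simulations place good policies close to $L_B$. This raises the question of how large the discarded variance really is, and which feature of a network determines it.

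Table~\ref{tab.switch} shows the answer for a switch with $n$ transmitters, $n$ receivers and a link for every pair. The number of links is $n^2$ and the number of independent constraints is $2n-1$. Under an optimal policy, the values of $v^2$ over all links add up to about $2n-1$: one unit per constraint.

\begin{table}[b]
\caption{Average age per link in an $n\times n$ switch with memoryless links of unit rate.}\label{tab.switch}
\centering
\begin{tabular}{ll}\toprule
Stationary randomized policy & $n$\\
Max-Weight, every $n$ (Corollary~\ref{cor.switch}) & less than $n/2+2$\\
Optimum and Max-Weight (Corollary~\ref{cor.switch}) & $n/2+1+o(1)$\\
Periodic lower bound & $n/2$\\ \bottomrule
\end{tabular}
\end{table}

Guarantees for age-based scheduling have been developed along two lines. Constant factors are obtained in \cite{kadota,kadota2} for broadcast networks. Talak, Karaman and Modiano \cite{talak} extend the lower bound and the factor of two to general interference. Asymptotic optimality is studied in \cite{maatouk,kriouile,jiang} for finitely many classes of users who share a single resource constraint. The exact optimum is known for symmetric broadcast networks, where it is attained by the Greedy policy \cite{kadota}.

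Regularity has also been studied for its own sake. Max-Weight rules based on the time since last service appear in \cite{li,li2}, and mean-variance trade-offs in \cite{singh}. The second-order framework of \cite{guo,wang} constrains the long-run variance of the delivery counts and relates it to AoI through an approximation. The closest results in spirit concern queue lengths. There, the number of binding constraints controls the heavy-traffic backlog, as shown by Shah, Walton and Zhong \cite{swz} and, for Max-Weight in a switch, by Maguluri and Srikant \cite{ms}.

In this paper, we prove a law of this kind for AoI in continuous-time networks with memoryless links. Let $m$ be the rank of the constraints and $d\le m$ the number of independent constraints that bind.
\begin{itemize}
\item In every such network, a Max-Weight policy started in steady state has AoI at most $(1+2mc)L_B$, where $c$ is the largest fraction of $L_B$ due to one link. No link classes and no limiting regime are needed (Theorem~\ref{theo.aoi}).
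\item If weights and throughputs are comparable and a price margin is bounded away from zero, every policy has AoI at least $(1+\Omega(d/M))L_B$. The two bounds then match when $d=m$ (Theorem~\ref{theo.aoi}). The corresponding statement for regularity at a prescribed throughput needs no margin (Theorem~\ref{theo.reg}).
\item For symmetric networks with $d=m=o(M/\log M)$, a margin bounded away from zero and evenly spread noise, we find the exact constant and show that Max-Weight attains it (Theorem~\ref{theo.sym}). This extends the optimality of Greedy, to second order, to networks with interference.
\end{itemize}
Our Max-Weight policy uses ages minus fixed offsets as weights. It differs from the Max-Weight and Whittle's Index policies of \cite{kadota}, about which we make no claim in asymmetric networks.

Sec.~\ref{sec.model} describes the model. Sec.~\ref{sec.mw} bounds the irregularity of Max-Weight. Sec.~\ref{sec.general} proves the converse and the guarantees for general networks. Sec.~\ref{sec.sym} treats symmetric networks, Sec.~\ref{sec.slot} treats slotted time, and Sec.~\ref{sec.end} lists what remains open.

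\section{SYSTEM MODEL}\label{sec.model}
Consider $M$ links and a family of feasible sets of links that may be active together. The family contains all singletons and is closed under taking subsets. While link $i$ is active, it delivers fresh packets at rate $p_i>0$. This is the continuous-time version of the unreliable links of \cite{kadota,talak}, in which slots are short and each succeeds with small probability.

The capacity region $\Cc\subset\R_+^M$ is the convex hull of the vectors $(p_i1\{i\in S\})_i$ over feasible sets $S$. A policy $\pi$ is a predictable, possibly randomized, process $\mu(t)\in\Cc$. Deliveries form counting processes $N_i$ with intensities $\mu_i(t)$ and no common jumps. Thus the processes $X_i$ defined by $dX_i=dN_i-\mu_i\,dt$ are orthogonal martingales.

\subsection{Age of Information Formulation}
The age $a_i(t)$ starts from a fixed value, grows at unit rate and drops to zero at each delivery on link $i$. For weights $\alpha_i>0$, let
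\begin{equation}
J^\pi=\liminf_{T\to\infty}\frac1T\int_0^T\sum_{i=1}^M\alpha_i\E[a_i(t)]\,dt,\qquad J^*=\inf_\pi J^\pi .
\end{equation}
For the policies that we construct, the limit exists.

A \emph{stationary regime} is a policy defined for all $t\in\R$ such that $\mu$ and the deliveries are jointly stationary and the mean ages are finite. Let $\lambda_i=\E[\mu_i]$ be the throughput. Let $\E_i^0$ be the Palm expectation given a delivery on link $i$ at time $0$, and let $I$ be the time until the next one. We use Campbell's formula and the inversion formula \cite{bb}, which give
\begin{equation}\label{eq.palm}
\lambda_i\E_i^0[I]=1,\qquad \Pb(a_i>t)=\lambda_i\E_i^0[(I-t)_+].
\end{equation}
For a vector $\nu$ of positive target throughputs, define the \emph{irregularity} of link $i$ and the total irregularity by
\begin{align}
\Delta_i&=\nu_i\lambda_i\E_i^0[(I-1/\nu_i)^2]=2\nu_i\E[a_i]+\frac{\lambda_i}{\nu_i}-2,\label{eq.delta}\\
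D&=\textstyle\sum_i\Delta_i .\nonumber
\end{align}
If $\lambda_i=\nu_i$, then $\Delta_i=v_i^2$ is the squared coefficient of variation of $I$. We write $\Lambda=\nu_{\max}/\nu_{\min}$.

The periodic lower bound of \cite{kadota,talak} takes the form
\begin{equation}\label{eq.LB}
L_B=\min_{\nu\in\Cc}\ \sum_{i=1}^M\frac{\alpha_i}{2\nu_i}.
\end{equation}
The minimizer $\nu$ is unique. Define its \emph{prices} by $g_i=\alpha_i/\nu_i^2$. First-order optimality gives $g\cdot(\nu-\mu)\ge0$ for all $\mu\in\Cc$. The set on which equality holds is the \emph{optimal face}.

\begin{lemma}[Gap Decomposition]\label{lem.gap}
Let $\nu$ attain \eqref{eq.LB}. The cost $J$ of any stationary regime satisfies
\begin{equation}\label{eq.gap}
2(J-L_B)=\sum_{i=1}^Mg_i\nu_i\Delta_i+g\cdot(\nu-\lambda).
\end{equation}
For every policy $\pi$ with finite cost and every $\epsilon>0$, some stationary regime has $J\le J^\pi+\epsilon$.
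\end{lemma}

The proof is in Appendix~\ref{app.gap}. Both terms in \eqref{eq.gap} are nonnegative. The first charges irregularity and the second charges wasted capacity.

\subsection{Counting Constraints}
\begin{definition}
Let $F$ be a face of $\Cc$ that contains a positive vector. Let $\Lc$ be the space of vectors $Y$ for which $Y\cdot\mu$ is constant on $F$. The \emph{number of binding constraints} is $d=\dim\Lc$. The \emph{rank} $m$ is the least rank of a matrix $A$ such that $F=\{\mu\ge0:A\mu\le b\}$ for some $b$. The face is \emph{fully loaded} if $d=m$.
\end{definition}

The equations of the affine hull of $F$ are among the rows of $A$, so $d\le m$. Equality holds exactly when $F$ is the intersection of its affine hull with $\R_+^M$. Also, $m$ is at most the rank of any description of $\Cc$ in the same form. For a single base station, $m\le1$. For $k$ base stations that each serve their own clients, with arbitrary conflicts between stations, $m\le k$. If the feasible sets are the matchings of a bipartite graph, $m$ is at most the number of nodes.

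A policy can avoid a constraint by leaving capacity unused, so we need to measure the cost of doing this. Let
\begin{equation}
\sigma(x)=\max\{Y\cdot x:\ Y\in\Lc,\ \|Y\|_\infty\le1\}.
\end{equation}
When $F$ is the optimal face, the \emph{price margin} is the largest $\gamma$ such that
\begin{equation}\label{eq.margin}
\gamma\,g_{\min}\,\sigma(\mu-\nu)\le g\cdot(\nu-\mu),\qquad\forall\mu\in\Cc .
\end{equation}
It is positive, because $\sigma$ is convex, both sides vanish at the vertices of $F$, and the right side is positive at the other vertices of $\Cc$. Throughout, $K$ denotes a universal constant whose value may change from line to line.

\section{REGULARITY OF MAX-WEIGHT}\label{sec.mw}
In this section, we fix a face $F$ containing a positive vector $\nu$, and offsets $\theta\in\R^M$. For $a\in\R_+^M$, let
\begin{equation}\label{eq.f}
V(a)=\max_{\mu\in F}\mu\cdot(a-\theta),\qquad f(a)=\frac{e^{-V(a)}}{\int_{\R_+^M}e^{-V}} .
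\end{equation}
Since $V(a)\ge\nu\cdot(a-\theta)$, the function $f$ is a probability density with exponential tails.

\emph{The Max-Weight policy keeps a timer for each link, which grows at unit rate and is reset by deliveries. When the timers equal $a$, it activates a vertex $\mu(a)$ of $F$ that attains $V(a)$, breaking ties in a fixed order. The initial timers are drawn from $f$.}

Denote this policy by $MW$. The analysis uses the following tool. Its mechanism, service rates that form the gradient of a potential, is an analogue of the balance property of insensitive queueing networks \cite{bp}.

\begin{lemma}[Steady State]\label{lem.steady}
The timers are stationary, and
\begin{equation}\label{eq.moments}
\lambda_i=\int f(a_{-i},0)\,da_{-i},\qquad \E[V]=M-\lambda\cdot\theta .
\end{equation}
If $\nu$ is in the relative interior of $F$, some $\theta$ gives $\lambda=\nu$.
\end{lemma}

Here $(a_{-i},0)$ is $a$ with coordinate $i$ set to zero. The proof is in Appendix~\ref{app.steady}. A timer equals the true age from the first delivery on. Before that delivery, the timer at time $t$ is at least $t$, an event of vanishing probability. Hence the expected difference between the two tends to zero, and we treat the timers as the ages.

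\begin{proposition}[Irregularity of Max-Weight]\label{prop.upper}
Suppose that $\theta_i=1/\nu_i$ for all $i$, or that $\theta$ gives $\lambda=\nu$. Then Max-Weight has $D\le2m$.
\end{proposition}

\begin{proof}
The dual of the scheduling problem puts a ceiling above each age. We show that at most $m$ ages touch their ceilings and that the others are uniform below them. The counting step is the support-constraint argument of random convex programming \cite{cg}.

Write $F=\{\mu\ge0:A\mu\le b\}$ with $A$ of rank $m$. By duality,
\[
V(a)=\min\{b\cdot y:\ y\ge0,\ A^Ty\ge a-\theta\}.
\]
Let $y(a)$ be the minimizer of least Euclidean norm. Define
\[
Z=\theta+A^Ty(a)\ge a,\qquad B=\{i:Z_i=a_i\},\qquad z_i=\nu_iZ_i .
\]
The coordinates of $a-\theta$ indexed by $B$ lie in a projection of the row space of $A$, which has dimension at most $m$. Hence $|B|\le m$ for almost every $a$.

Fix $a_{-i}$, and suppose that $i\notin B$ for some value of $a_i$. By convexity, $y(a)$ is then also the least-norm minimizer when constraint $i$ is deleted, and that minimizer does not depend on $a_i$. It follows that $i\notin B$ exactly when $a_i\in[0,Z_i)$, and that $y$, $Z_i$ and $f$ are constant on this interval. Integrating over $a_{-i}$ and using \eqref{eq.moments} gives
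\begin{align}
2\nu_i\E[a_i]&=\E[z_i]+\E[z_i;\,i\in B],\label{eq.unif}\\
\E[1/z_i;\,i\notin B]&\le\lambda_i/\nu_i .\label{eq.inv}
\end{align}

Since $A\nu\le b$ and $y\ge0$, we have $\nu\cdot(Z-\theta)\le V(a)$. By \eqref{eq.moments}, $\sum_i\E[z_i]\le M+(\nu-\lambda)\cdot\theta$. Under either hypothesis, $(\nu-\lambda)\cdot\theta=\sum_i(1-\lambda_i/\nu_i)$. Therefore
\begin{equation}\label{eq.budget}
\sum_{i=1}^M\left(\E[z_i]+\frac{\lambda_i}{\nu_i}\right)\le2M .
\end{equation}
Combining \eqref{eq.delta}, \eqref{eq.unif} and \eqref{eq.budget} yields
\begin{equation}\label{eq.H}
D\le H:=\E\Big[\sum_{i\in B}\nu_ia_i\Big].
\end{equation}
Finally, \eqref{eq.budget} and \eqref{eq.inv} give
\[
2M\ge H+\sum_{i=1}^M\E[z_i+1/z_i;\,i\notin B]\ge H+2(M-m).
\]
Hence $H\le2m$.
\end{proof}

\section{AGE OF INFORMATION GUARANTEES}\label{sec.general}
In this section, we show that no policy can do much better, and then combine the two bounds.

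\subsection{Universal Lower Bound}
While $\mu(t)\in F$, the scheduler has no control over the component of the delivery counts along $\Lc$. That component is pure channel noise, in $d$ dimensions. We show that nearly periodic deliveries cannot produce so much noise. Long-run variances do not suffice for this purpose, because small timing errors can accumulate over many periods. We work instead on the time scale of a few periods.

\begin{proposition}[Unavoidable Irregularity]\label{prop.lower}
Let $F$ be a face containing a positive vector $\nu$. Every stationary regime satisfies
\begin{equation}\label{eq.lower}
d\le K\left(\Lambda^2D+\frac{\E[\sigma(\mu(0)-\nu)]}{\nu_{\min}}\right).
\end{equation}
\end{proposition}

Rescale time so that $1\le\nu_i\le\Lambda$. Define
\[
\varphi(t)=2\left(\frac{\sin(t-1)}{t-1}\right)^4,\qquad \xi_i=\int_\R\varphi(t)\,(dN_i-\nu_i\,dt).
\]
The function $\varphi$ is nonnegative, is at least $1$ on $[0,2]$, and has angular frequencies in $[-4,4]\subset(-2\pi,2\pi)$. Poisson summation gives
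\begin{equation}\label{eq.poisson}
\sum_{k\in\mathbb{Z}}\varphi(t+k/r)=r\int_\R\varphi,\qquad\forall t\in\R,\ r\ge1 .
\end{equation}
Thus $\xi_i=0$ for deliveries with period $1/\nu_i$, whatever their phase. The next lemma, proved in Appendix~\ref{app.filter}, is a stable version of this fact.

\begin{lemma}[Filtered Deliveries]\label{lem.filter}
We can write $\xi_i=\xi_i'+\xi_i''$ with $\E[(\xi_i')^2]\le K\Lambda^2\Delta_i$ and $\E|\xi_i''|\le K\Lambda\Delta_i$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop.lower}]
We correlate $\xi$ with a random vector $Y\in\Lc$ that follows the noise. Since $\xi''$ is controlled only in mean, $Y$ must be bounded. We achieve this by freezing coordinates, as in the discrepancy walk of Lovett and Meka \cite{lm}.

Let $\tau_j$ be the first delivery time on link $j$ after time $0$. Set $Y(0)=0$, and call coordinate $i$ frozen once $|Y_i|\ge1$. Let $Q(t)$ be the orthogonal projection onto the vectors of $\Lc$ that vanish on all coordinates frozen strictly before $t$. With $e_j$ the unit vectors, let
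\[
dY=\sum_{j=1}^M1\{t\le\tau_j\}\,Q(t)e_j\,dX_j,\qquad 0<t\le2 .
\]
This defines $Y$ successively between at most $M$ freezing times. A frozen coordinate stays constant, and a jump changes each coordinate by at most one. Hence $Y:=Y(2)$ lies in $\Lc$ and has $\|Y\|_\infty\le2$.

\emph{Size of $Y$.} Since $\|Qe_j\|^2=Q_{jj}$, the martingale isometry gives
\begin{align*}
U:=\E\|Y\|^2&=\sum_j\E\int_0^{\tau_j\wedge2}Q_{jj}\,\mu_j\,dt\\
&=\sum_j\E[Q_{jj}(\tau_j);\,\tau_j\le2].
\end{align*}
Each $Q_{jj}$ is nonincreasing and at most one. At most $\|Y\|^2$ coordinates are frozen, so the trace of $Q(2)$ is at least $d-\|Y\|^2$. Hence $U\ge d-U-\sum_j\Pb(\tau_j>2)$. Because $(I-2)_+\le(I-1/\nu_j)^2/4$, equation \eqref{eq.palm} gives $\Pb(\tau_j>2)\le\Delta_j/4$. Therefore
\begin{equation}\label{eq.U}
d\le2U+D/4 .
\end{equation}

\emph{Correlation with $\xi$.} Write $\xi=\int\varphi\,dX+\int\varphi\,(\mu-\nu)\,dt$. The isometry and $\varphi\ge1$ on $[0,2]$ give
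\[
\E\Big[Y\cdot\!\int\varphi\,dX\Big]=\sum_j\E\int_0^{\tau_j\wedge2}\varphi\,Q_{jj}\,\mu_j\,dt\ge U .
\]
On every sample path, $|Y\cdot(\mu(t)-\nu)|\le2\sigma(\mu(t)-\nu)$. Let $\bar\sigma=\E[\sigma(\mu(0)-\nu)]$. Lemma~\ref{lem.filter} and the Cauchy-Schwarz inequality yield
\[
U-K\bar\sigma\le\E[Y\cdot\xi]\le K\Lambda\sqrt{UD}+K\Lambda D .
\]
Thus $U\le K(\Lambda^2D+\bar\sigma)$, and \eqref{eq.U} gives \eqref{eq.lower}.
\end{proof}

\subsection{Regularity at a Prescribed Throughput}
\begin{theorem}[Optimal Regularity]\label{theo.reg}
Let $\nu\in\Cc$ be positive, and let $d$ and $m$ refer to the smallest face $F$ containing $\nu$. Every stationary regime with throughput $\nu$ has
\[
\sum_{i=1}^Mv_i^2\ge\frac{d}{K\Lambda^2}.
\]
For suitable offsets, Max-Weight on $F$, started from \eqref{eq.f}, has throughput $\nu$ and $\sum_iv_i^2\le2m$.
\end{theorem}

\begin{proof}
Since $F$ is a face and $\E[\mu(0)]=\nu\in F$, we have $\mu(0)\in F$ almost surely. The last term in \eqref{eq.lower} therefore vanishes. The vector $\nu$ is in the relative interior of $F$, so Lemma~\ref{lem.steady} and Proposition~\ref{prop.upper} give the second claim.
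\end{proof}

\subsection{Weighted Sum AoI}
From here on, $\nu$ is the minimizer of \eqref{eq.LB} and $F$ is the optimal face. We call the network fully loaded if this face is. Max-Weight uses the explicit offsets $\theta_i=1/\nu_i$ and starts from \eqref{eq.f}.

\begin{theorem}[Optimal AoI]\label{theo.aoi}
Every network of Sec.~\ref{sec.model} satisfies
\begin{align}
J^{MW}-L_B&\le m\max_i\frac{\alpha_i}{\nu_i},\label{eq.aoiU}\\
J^*-L_B&\ge\frac dK\min\{\gamma,\Lambda^{-2}\}\,g_{\min}\nu_{\min}.\label{eq.aoiL}
\end{align}
Consequently, over fully loaded networks in which $\alpha_{\max}/\alpha_{\min}$, $\Lambda$ and $1/\gamma$ are bounded, both $J^*$ and $J^{MW}$ equal $L_B(1+\Theta(d/M))$.
\end{theorem}

\begin{proof}
Max-Weight stays on $F$, so the last term of \eqref{eq.gap} is zero. Proposition~\ref{prop.upper} and $g_i\nu_i=\alpha_i/\nu_i$ give \eqref{eq.aoiU}.

For any stationary regime, \eqref{eq.gap} and \eqref{eq.margin} give
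\[
2(J-L_B)\ge g_{\min}\nu_{\min}\left(D+\gamma\,\frac{\E[\sigma(\mu(0)-\nu)]}{\nu_{\min}}\right).
\]
Proposition~\ref{prop.lower} gives \eqref{eq.aoiL} for this regime, and Lemma~\ref{lem.gap} extends it to all policies. Under the final hypotheses, $g_{\min}\nu_{\min}$ and $\max_i\alpha_i/\nu_i$ are both of order $L_B/M$.
\end{proof}

Let $c=\max_i\alpha_i/(2\nu_iL_B)$ be the largest share of $L_B$ due to one link. Then \eqref{eq.aoiU} says that Max-Weight is $(1+2mc)$-optimal. For instance, with a fixed number of interfering base stations, it is asymptotically optimal as soon as $c\to0$, however heterogeneous the clients are.

\section{SYMMETRIC NETWORKS}\label{sec.sym}
A network is \emph{symmetric} if $\alpha_i=1$ for all $i$ and the permutations of links that preserve $\Cc$ act transitively. Then all $\nu_i$ equal a common value $\nu_0$, and the vertices of $F$ are the largest feasible sets. The offsets cancel, so Max-Weight activates a largest feasible set with the greatest total age. For one base station, this is the Greedy policy of \cite{kadota}.

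Let $P$ be the orthogonal projection onto $\Lc$. By symmetry, $P_{ii}=d/M$. Let $\kappa$ be the least number such that
\begin{equation}\label{eq.kappa}
\sum_{j=1}^MP_{ij}^2\,\mu_j\le\kappa\,\nu_0\frac dM,\qquad\forall i,\ \forall\mu\in\Cc .
\end{equation}
The left side is the rate at which projected noise reaches link $i$, and it equals $\nu_0d/M$ at $\mu=\nu$. We say that noise is \emph{evenly spread} if $\kappa$ is bounded.

\begin{theorem}[Exact Constant]\label{theo.sym}
Every symmetric network satisfies
\begin{equation}\label{eq.symU}
2\nu_0J^{MW}\le M+m\left(1+3(m/M)^{1/3}\right).
\end{equation}
Along any sequence of symmetric networks with $M\to\infty$, $d=o(M/\log M)$, and bounded $\kappa$ and $1/\gamma$,
\begin{equation}\label{eq.symL}
2\nu_0J^*\ge M+(1-o(1))\,d .
\end{equation}
If these networks are fully loaded, then $J^*$ and $J^{MW}$ both equal $L_B\left(1+(1+o(1))\,d/M\right)$.
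\end{theorem}

\begin{proof}
Inequality \eqref{eq.symL} is proved in Appendix~\ref{app.sym}. For \eqref{eq.symU}, scale time so that $\nu_0=1$. The density $f$ is invariant under the symmetries, and $\lambda\in F$. Hence $\lambda_i=1$ and $\Delta_i=D/M\le2m/M$.

Let $h(t)=\E[(a_i-t)_+]$. The function $(a,t)\mapsto(a_i-t)_+f(a)$ is log-concave. Marginals of log-concave functions are log-concave \cite{prekopa}, so $h$ is log-concave. By \eqref{eq.palm}, $h(1)\le\Delta_i/2\le m/M$ and $\Pb(a_i>t)\ge1-t$. The latter gives $h(1-\eta)\ge\eta^2/2$ for $0<\eta\le1$. Therefore
\[
h(1+\eta)\le\frac{h(1)^2}{h(1-\eta)}\le\frac{2m^2}{M^2\eta^2}.
\]
By \eqref{eq.H} and $|B|\le m$, we have $D\le(1+\eta)m+Mh(1+\eta)$. Take $\eta=(m/M)^{1/3}$ and use $2J^{MW}=M+D$.
\end{proof}

\begin{corollary}[Switch]\label{cor.switch}
Let the links be the edges of the complete $n\times n$ bipartite graph, let the feasible sets be the matchings, and let $p_i=\alpha_i=1$. Then $J^{MW}/n^2<n/2+2$ for every $n$. As $n\to\infty$, both $J^*/n^2$ and $J^{MW}/n^2$ equal $n/2+1+o(1)$.
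\end{corollary}

\begin{proof}
Here $\nu_0=1/n$ and $F$ is the set of doubly stochastic matrices. Thus $d=m=2n-1$, and $\Lc$ consists of the matrices $Y_{rs}=u_r+w_s$. The first claim is \eqref{eq.aoiU}.

If $\|Y\|_\infty\le1$, move a constant between $u$ and $w$ so that $\max u=-\min u$. Then $\|u\|_\infty+\|w\|_\infty\le1$. Row and column sums of $\mu\in\Cc$ are at most one, so $|Y\cdot(\mu-\nu)|\le\one\cdot(\nu-\mu)$. Hence $\gamma\ge1$.

The entry of $P$ for edges $(r,s)$ and $(r',s')$ is $k/n-1/n^2$, where $k=1\{r=r'\}+1\{s=s'\}$. Its square is at most $2k/n^2+1/n^4$. The left side of \eqref{eq.kappa} is therefore at most $5/n^2$, so $\kappa\le5$. Theorem~\ref{theo.sym} applies.
\end{proof}

\section{SLOTTED NETWORKS}\label{sec.slot}
In the slotted model of \cite{talak}, a feasible set is activated in each slot and its links succeed independently with probabilities $p_i$. An age is reset to one after a success and otherwise increases by one. With a single transmitter, this is the model of \cite{kadota} with one slot per frame. The periodic bound is $L_B'=L_B+\sum_i\alpha_i/2$.

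\begin{theorem}[Slotted Time]\label{theo.slot}
In every slotted network, $J^*-L_B'$ is at least $1-p_{\max}$ times the right side of \eqref{eq.aoiL}. With a single transmitter, some policy has cost at most
\[
\left(1+6\,\frac{\max_i\sqrt{\alpha_i/p_i}}{\sum_i\sqrt{\alpha_i/p_i}}\right)L_B' .
\]
In particular, with a single transmitter, $J^*/L_B'=1+\Theta(1/M)$ when the $\alpha_i$ and $p_i$ lie in fixed compact subsets of $(0,\infty)$ and $(0,1)$.
\end{theorem}

The proof is in Appendix~\ref{app.slot}.

\section{CONCLUDING REMARKS}\label{sec.end}
This paper measured the variance that the periodic lower bound on AoI discards. With memoryless links, Max-Weight pays at most two units of irregularity per independent constraint. When throughputs are comparable, every stationary regime pays a constant amount per constraint that binds at its throughput. Under the hypotheses of Theorem~\ref{theo.sym}, the price in a fully loaded symmetric network is asymptotically one unit, and Max-Weight attains it.

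Three questions remain open. Our bounds do not match when many constraints have slack, so that $d\ll m$, or when throughputs differ widely. The guarantees for Max-Weight use the initial distribution \eqref{eq.f}, and we have not proved them for arbitrary initial timers. Finally, in slotted networks with simultaneous transmissions we proved only the lower bound.

\appendices
\section{Proof of Lemma~\ref{lem.gap}}\label{app.gap}
By \eqref{eq.delta}, $2\alpha_i\E[a_i]=g_i\nu_i(1+\Delta_i)+g_i(\nu_i-\lambda_i)$. Summing over $i$ gives \eqref{eq.gap}.

Now let $J=J^\pi<\infty$ and $u(t)=\sum_i\alpha_i\E[a_i(t)]$, a continuous function. Take horizons along which the average of $u$ tends to $J$. Shorten each one to the last time $T$ at which $u(T)\le J+1$. For large horizons this does not increase the average. Also $T\to\infty$, since otherwise the original averages would not tend to $J$. Let $\tau_i$ be the first delivery time on link $i$. From $(\tau_i\wedge T)^2/2\le\int_0^Ta_i\,dt$ we get $\E[\tau_i\wedge T]=O(\sqrt T)$ and $\Pb(\tau_i>T)\to0$.

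Divide $\R$ into blocks of length $T$ with a uniform random shift. In each block, run an independent copy of $\pi$ that simulates its ages from their original initial values. The result is stationary. Let $A_i$ be the true age at the start of a block. The true age exceeds the simulated age by at most $A_i$, and only before $\tau_i$. Iterating over earlier blocks gives
\[
\E[A_i]\le\frac{\E[a_i(T)]}{1-\Pb(\tau_i>T)}=O(1).
\]
By independence, the extra average age is at most $\E[A_i]\,\E[\tau_i\wedge T]/T\to0$.\hfill$\square$

\section{Proof of Lemma~\ref{lem.steady}}\label{app.steady}
The vector $\mu(a)$ is a subgradient of the convex function $V$ at $a$. Along any line, it therefore gives the derivative of $V$ almost everywhere. This has two consequences. First, starting from $a$, the probability of no delivery during time $s$ is
\begin{equation}\label{eq.survive}
\exp\Big(-\int_0^s\one\cdot\mu(a+r\one)\,dr\Big)=\frac{f(a+s\one)}{f(a)} .
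\end{equation}
Second,
\begin{equation}\label{eq.flux}
\int_0^\infty\mu_i(a)f(a)\,da_i=f(a_{-i},0).
\end{equation}

Let $\rho_t^n$ be the law of the timers at time $t$, restricted to paths with at most $n$ deliveries. We show by induction that $\rho_t^n\le f\,da$ for all $t$. By \eqref{eq.survive}, paths without deliveries contribute the density $f$ on $\{\min_ja_j\ge t\}$. This settles $n=0$.

For paths with between $1$ and $n+1$ deliveries, suppose that the last one is on link $i$ at time $t-s$. By the induction hypothesis and \eqref{eq.flux}, the rate of entering a state $(a_{-i},0)$ in this way has density at most $f(a_{-i},0)$. The map $(a_{-i},s)\mapsto(a_{-i},0)+s\one$ has unit Jacobian. By \eqref{eq.survive}, these paths contribute a density of at most $f$ on $\{a_i=\min_ja_j<t\}$. All these regions are disjoint up to null sets, so the induction is complete.

Rates are bounded, so letting $n\to\infty$ shows that the law at time $t$ is at most $f\,da$. Both are probability measures, so they are equal.

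Integrating \eqref{eq.flux} gives the formula for $\lambda_i$. Integration by parts gives $\E[\mu_ia_i]=1$, and hence $\E[V]=M-\lambda\cdot\theta$.

For the last claim, let $G(x)=\max_{\mu\in F}(\mu-\nu)\cdot x$ and
\[
\Phi(\theta)=e^{-\nu\cdot\theta}\int_{\R_+^M}e^{-V(a)}da=\int_{\R_+^M}e^{-\nu\cdot a-G(a-\theta)}da .
\]
The function $G$ is invariant under translations by $\Lc$. Since $\nu$ is in the relative interior of $F$, we have $G(x)\ge\epsilon\operatorname{dist}(x,\Lc)$ for some $\epsilon>0$. Thus $\Phi$ is positive, continuous and invariant under $\Lc$, and it tends to zero as $\operatorname{dist}(\theta,\Lc)\to\infty$. It therefore has a maximizer. Substituting $x=a-\theta$ in the first integral shows that $\partial\log\Phi/\partial\theta_i=\lambda_i-\nu_i$. So $\lambda=\nu$ at the maximizer.\hfill$\square$

\section{Proof of Lemma~\ref{lem.filter}}\label{app.filter}
We omit the index $i$. Let $\Psi(t)=\sum_{k\ge1}\varphi(t-k/\nu)$, so that $\Psi(t+1/\nu)-\Psi(t)=\varphi(t)$. By \eqref{eq.poisson}, also $\Psi(t)=\nu\int\varphi-\sum_{k\ge0}\varphi(t+k/\nu)$. Hence $\Psi(-\infty)=0$ and $\Psi(\infty)=\nu\int\varphi$. Since $|\varphi'(t)|\le K(1+|t|)^{-4}$, the first series for $t\le0$ and the second for $t>0$ give
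\[
|\Psi'(t)|\le K\nu\,w(t),\qquad w(t)=(1+|t|)^{-3}.
\]
Let $t_n$ be the delivery times and $I_n=t_{n+1}-t_n$. Telescoping gives
\[
\xi=\sum_n\big(\Psi(t_n+1/\nu)-\Psi(t_{n+1})\big).
\]
Let $\xi'$ collect the terms with $|\nu I_n-1|\le1/2$, and let $\xi''$ collect the rest.

For the terms of $\xi''$, we have $|I_n-1/\nu|\le2\nu(I_n-1/\nu)^2$. Campbell's formula gives $\E|\xi''|\le2\Delta\int|\Psi'|\le K\nu\Delta$.

Each term of $\xi'$ is at most $K\nu\,w(t_n)|I_n-1/\nu|$ in absolute value. The corresponding times $t_n$ are at least $1/(2\nu)$ apart, so their values $w(t_n)$ sum to at most $K\nu$. By the Cauchy-Schwarz inequality and Campbell's formula,
\[
\E[(\xi')^2]\le K\nu^3\,\E\sum_nw(t_n)(I_n-1/\nu)^2\le K\nu^2\Delta .
\]
Since $\nu\le\Lambda$, the lemma follows.\hfill$\square$

\section{Proof of Inequality \eqref{eq.symL}}\label{app.sym}
Scale time so that $\nu=g=\one$. Let $\ell=d/M$ and $\omega=\sum_i(1-\lambda_i)\ge0$. By Lemma~\ref{lem.gap}, it suffices to show that $D+\omega\ge(1-o(1))d$, uniformly over stationary regimes. We may assume that $D+\omega\le d$. Note that $0\le\sum_i\mu_i\le M$ on $\Cc$.

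Define
\begin{align*}
W(t)&=P(X(t)-X(0)),\\
Y(t)&=W(t)-W(t-1),\\
R_i(t)&=N_i((t-1,t])-1 .
\end{align*}
We evaluate $\E[Y(0)\cdot R(0)]$ in two ways.

\emph{Tail bounds.} A martingale started at zero, with jumps at most $\ell$ in size and predictable variation at most $s$, has absolute value above $u$ at some time with probability at most $2\exp(-u^2/(2s+2\ell u))$ \cite{vdg}. The jumps of $W_i$ satisfy $|P_{ij}|\le\ell$. By \eqref{eq.kappa}, its variation grows at rate at most $\kappa\ell$. Put
\[
x=\sqrt{24(\kappa+1)\,\ell\log M},\qquad\eta=\sqrt x .
\]
Both tend to zero. For large $M$ and $u\ge x$, we get $\Pb(|Y_i(0)|>u)\le2M^{-12u/x}$. Hence
\begin{equation}\label{eq.tail}
\E[Y_i(0)^2;\,|Y_i(0)|>x]=O(M^{-12}).
\end{equation}
Let $O_i$ be the supremum of $|W_i(s)-W_i(t)|$ over $s,t\in[-1,3]$ with $|s-t|\le\eta$. Each such pair lies in one of $K/\eta$ fixed intervals of length $2\eta$. A union bound, followed by integration of the tail, gives
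\begin{equation}\label{eq.osc}
\E[O_i^2]=O\big(\ell\eta\log(1/\eta)+\ell^2\log^2(1/\eta)\big)=o(\ell),
\end{equation}
where we used $\eta\ge\ell^{1/4}$.

\emph{First evaluation.} We have $R(0)=X(0)-X(-1)+\int_{-1}^0(\mu-\one)\,dt$. The martingale part contributes $\sum_iP_{ii}\lambda_i=d-\ell\omega$. By \eqref{eq.margin},
\[
|Y(0)\cdot(\mu-\one)|\le\gamma^{-1}\|Y(0)\|_\infty\sum_i(1-\mu_i).
\]
Splitting according to whether $\|Y(0)\|_\infty\le x$ and using \eqref{eq.tail}, the other part contributes at most $x\omega/\gamma+o(1)$ in absolute value. Since $d\ge1$,
\begin{equation}\label{eq.first}
\E[Y(0)\cdot R(0)]\ge(1-o(1))\,d .
\end{equation}

\emph{Second evaluation.} If $t_n$ are the delivery times of link $i$, then
\[
R_i(t)=\sum_n\big(1\{t_n\le t<t_n+1\}-1\{t_n\le t<t_{n+1}\}\big).
\]
Campbell's formula gives, with a signed integral,
\begin{equation}\label{eq.second}
\E[Y_i(0)R_i(0)]=\lambda_i\E_i^0\int_I^1Y_i(s)\,ds .
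\end{equation}

Consider first the gaps with $|I-1|>\eta$. Times $s$ with $|Y_i(s)|\le x$ contribute at most $x\Delta_i/\eta$ to \eqref{eq.second}. At most $N_i((-1,0])+1$ terms of $R_i(0)$ are nonzero, and $N_i((-1,0])$ is dominated by a Poisson variable of mean $M$. By \eqref{eq.tail} and the Cauchy-Schwarz inequality, the remaining times contribute $O(M^{-5})$. Summed over $i$, these gaps contribute $o(d)$.

Consider next the gaps with $|I-1|\le\eta$. For $s$ between $I$ and $1$,
\[
Y_i(s)-W_i(I)=[W_i(s)-W_i(I)]-[W_i(s-1)-W_i(0)].
\]
Both brackets are increments over times at most $\eta$. For $\eta\le1/2$, at most two such gaps begin in $(0,1]$, and their increments are bounded by $O_i$. By the Cauchy-Schwarz inequality, these gaps contribute at most
\[
\sqrt{\Delta_i}\left(\sqrt{\lambda_i\E_i^0[W_i(I)^2]}+\sqrt{8\,\E[O_i^2]}\right).
\]
Delivery times are stopping times, so the martingale isometry and the inversion formula give
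\[
\lambda_i\E_i^0[W_i(I)^2]=\lambda_i\E_i^0\int_0^I\sum_jP_{ij}^2\mu_j\,dt=\sum_jP_{ij}^2\lambda_j .
\]
The sum of these quantities over $i$ is $\ell\sum_j\lambda_j\le d$. Using \eqref{eq.osc} and the Cauchy-Schwarz inequality once more,
\[
\E[Y(0)\cdot R(0)]\le(1+o(1))\sqrt{Dd}+o(d).
\]
Comparison with \eqref{eq.first} gives $D\ge(1-o(1))d$.\hfill$\square$

\section{Proof of Theorem~\ref{theo.slot}}\label{app.slot}
Shift the slot grid uniformly, so that a stationary slotted policy gives stationary deliveries on $\R$. The mean slotted age is $(\lambda_i\E_i^0[I^2]+1)/2$. Hence \eqref{eq.gap} holds with $L_B'$ in place of $L_B$. The restart argument of Appendix~\ref{app.gap} applies with blocks of whole slots.

\emph{Lower bound.} Lemma~\ref{lem.filter} concerns one stationary point process and is unchanged. Slots are at least as frequent as target deliveries, so \eqref{eq.poisson} turns $\int\varphi\,\nu_i\,dt$ exactly into a sum over slots.

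In the proof of Proposition~\ref{prop.lower}, reveal the outcomes of a slot one link at a time, updating $Y$ and $Q$ after each. An attempt on link $j$ changes $X_j$ by its success indicator minus $p_j$. This has size at most one and variance $p_j(1-p_j)$. Thus $\|Y\|_\infty\le2$ still holds, and the correlation of $Y$ with the martingale part of $\xi$ is still at least $U$. The size estimate becomes
\begin{align*}
U&=\sum_j(1-p_j)\E[Q_{jj}(\tau_j);\,\tau_j\le2]\\
&\ge(1-p_{\max})(d-U-D/4).
\end{align*}
So \eqref{eq.U}, \eqref{eq.lower} and \eqref{eq.aoiL} hold with $(1-p_{\max})d$ in place of $d$.

\emph{Upper bound.} With one transmitter, $F=\{\mu\ge0:\sum_i\mu_i/p_i=1\}$ and $m=1$. Draw the timers for the first slot from $f$. In each slot, serve the link that maximizes $p_i(a_i-1/\nu_i)$ and reset its timer on success. Then add to all timers one common, freshly drawn exponential variable of mean one.

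This is continuous-time Max-Weight, with attempts at the points of a unit-rate Poisson process. Poisson arrivals see time averages \cite{bb}, so the sequence of timers is stationary over slots. Its throughput $\lambda$ lies in $F$.

Let $n$ be the number of slots in an inter-delivery interval of timer length $I$. Optional stopping for the Poisson process gives $\E_i^0[(n-I)^2]=\E_i^0[I]=1/\lambda_i$. By Minkowski's inequality and Proposition~\ref{prop.upper}, the total irregularity $D'$ measured in slots satisfies
\[
\sqrt{D'}\le\sqrt D+\Big(\sum_i\nu_i\Big)^{1/2}\le\sqrt2+1 .
\]
Hence $D'<6$, and the cost exceeds $L_B'$ by at most $3\max_i\alpha_i/\nu_i$. Here $\alpha_i/\nu_i$ is proportional to $\sqrt{\alpha_i/p_i}$, which gives the stated ratio.

Finally, $\Lc$ is spanned by $g$, so $d=1$ and $\gamma\ge1$. When the parameters lie in fixed compact sets, $\Lambda$ is bounded and $g_{\min}\nu_{\min}$ is of order $L_B'/M$. The two bounds then have the same order.\hfill$\square$

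\end{document}
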